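# The Price of Finite Gossip: Tight Generalization Bounds and a Provable Gap to Centralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Gossip Steps (MGS) bring decentralized SGD closer to centralized training. Whether they close the generalization gap has been judged by comparing upper bounds, which cannot establish that a gap exists. We settle the question for smooth non-convex losses whose network-wide empirical risk is convex. Consider multi-epoch training on $N$ samples, with $T$ iterations of step size $\eta$ and $Q$ gossip steps per iteration. Let $\rho$ be the second eigenvalue of the gossip matrix and put $\Gamma=\rho^Q/(1-\rho^Q)$. Until it reaches constant order, the worst-case generalization error is

$$\Theta\big(\eta T/N+(\eta^2T\Gamma)^2\big).$$

The constants are absolute on vertex-transitive graphs and otherwise depend only on the graph.

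1. *Gap to Centralization*: for every finite $Q$, decentralized SGD can have vanishing training error and constant excess risk, while centralized SGD with the same hyperparameters has excess risk $O(N^{-1/2})$.
2. *Cost of Closing the Gap*: with the best constant step size, the worst-case excess risk is $\Theta(N^{-1/2}+T^{-1}+(\Gamma/T)^{2/5})$. A number of gossip steps that guarantees centralized training error can still leave a constant test error.
3. *Cutoff*: with Lipschitz Hessians, the generalization error on a fixed vertex-transitive graph falls from a constant to the centralized rate within $O(\log\log(NT))$ additional gossip steps.

## 1 Introduction

Decentralized SGD replaces the server's exact average by gossip between neighbors [2]. It is often reported to reach a worse test error than centralized training, and a common remedy is to gossip $Q$ times per iteration. Li et al. [1] studied this algorithm, DSGD-MGS, through stability. They argued that its generalization bound improves exponentially in $Q$, but that a gap to centralized training survives as $Q\to\infty$.

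Their argument compares two upper bounds, so it leaves the existence of the gap open. There are also reasons to doubt it. For a fixed problem and horizon, the iterates converge to those of centralized mini-batch SGD as $Q\to\infty$. For convex losses, the generalization bound does not depend on the graph at all [4, 5]. Two questions therefore remain.

> **(1)** Can DSGD-MGS with finite $Q$ overfit on a problem where centralized SGD generalizes, although both train well?
>
> **(2)** How many gossip steps are necessary and sufficient to prevent this?

We study problems whose global empirical risk is convex, while the agents' losses may be non-convex. Centralized SGD is stable on this class, so any additional overfitting is caused by decentralization.

For Question 1, the answer is yes. Suppose two agents have the additional losses $-y(1+g(u))$ and $+y(1+g(u))$, where $(u,y)$ are model coordinates. These terms cancel in the global risk, and centralized SGD never sees them. Under gossip they hold the agents at $y\approx r$ and $y\approx-r$, with $r\approx\eta\Gamma$. Both agents then feel the same force $r\nabla g(u)$. We choose $g$ so that this force amplifies a tiny trace of the training set. It carries the model a distance of order $\eta^2T\Gamma$ along a direction that is flat for the training data and curved for fresh data.

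For Question 2, we show that no problem in the class is worse than this one, up to constants. This determines the required number of gossip steps.

Our contributions are the following.

- Matching upper and lower bounds on the generalization error and excess risk of DSGD-MGS, for every batch size (Theorems 1–3). The lower bounds concern the actual errors, not a stability parameter.
- The optimal excess risk over all constant step sizes, with the exponent $2/5$ (Theorem 4).
- A cutoff in $Q$ for losses with Lipschitz Hessians (Theorem 5).
- Separate gossip thresholds for training and for testing (Section 5).

## 2 Related Works

**Generalization of D-SGD.** Stability bounds for SGD go back to Hardt et al. [3]. Early decentralized bounds contained a graph-dependent term that does not vanish with the sample size [6]. For convex losses no such term is needed, as shown by Richards and Rebeschini [4] and Le Bars et al. [5]. Recent work gives high-probability bounds [7] and analyzes feature learning in two-layer networks [8]. Lei and Ying [9] proved that centralized SGD remains stable when only the empirical risk is convex. We show that this robustness is lost under gossip, and that a sample-independent term is then necessary. To our knowledge, no matching lower bound separating the two generalization errors was known.

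**MGS and disagreement.** Multiple gossip steps yield fast optimization under assumptions on the global objective alone [10, 11]. Disagreement between agents is also known to induce an implicit regularizer, which can favor flat minima [12, 13]. The force in our construction is an effect of this kind, arranged to be harmful. These works do not determine how much gossip generalization requires.

**Lower bounds in stochastic convex optimization.** We use Feldman's idea of hiding bad empirical minimizers along nearly orthogonal directions [14]. We also use the idea of recording the sample in the iterate and decoding it into such a direction, developed in work on the overfitting of gradient descent [15, 16, 17]. Those lower bounds for gradient descent rely on non-smooth losses. Here every loss is smooth, centralized gradient descent generalizes, and the instability comes from the network.

## 3 Background

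### 3.1 Generalization in Decentralized Learning

There are $m\ge2$ agents. Agent $k$ holds $n$ independent samples $Z_{1k},\dots,Z_{nk}$ from a distribution $\mathcal D_k$ with support $\mathcal Z_k$. Put $N=mn$ and $\mathcal Z=\bigcup_k\mathcal Z_k$. For a nonnegative loss $\ell$, the population risk (assumed finite) and the empirical risk are

$$R(\theta)=\frac1m\sum_k\mathbb E_{Z\sim\mathcal D_k}\ell(\theta;Z),\qquad R_S(\theta)=\frac1N\sum_{i,k}\ell(\theta;Z_{ik}).$$

Let $\theta^\star$ minimize $R$. For final local models $\theta_k^T$, define

$$\epsilon_{\rm gen}=\frac1m\sum_k\mathbb E[R(\theta_k^T)-R_S(\theta_k^T)],\qquad \epsilon_{\rm opt}=\frac1m\sum_k\mathbb E[R_S(\theta_k^T)-R_S(\theta^\star)].$$

Their sum is the expected excess risk $\epsilon_{\rm exc}$.

### 3.2 Decentralized SGD with Multiple Gossip Steps

At iteration $t$, agent $k$ independently draws a uniform $b$-element subset of its sample indices. Let $f_k^t$ be its average loss on this batch, and let $F^t=\frac1m\sum_kf_k^t$. Starting from $\theta_k^0=0$, DSGD-MGS performs

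$$\theta_k^{t+1}=\sum_l(W^Q)_{kl}\big(\theta_l^t-\eta\nabla f_l^t(\theta_l^t)\big),\qquad 0<\eta\le\tfrac12 .$$

The case $b=1$ is the algorithm of [1] with a constant step size, and $b=n$ is full-batch training. Centralized mini-batch SGD uses exact averaging:

$$w^{t+1}=w^t-\eta\nabla F^t(w^t),\qquad w^0=0.$$

## 4 Generalization Analysis

We state the assumptions and results here. All proofs are in the Appendix. The symbols $c,C,C_0$ denote positive absolute constants.

### 4.1 Definition and Assumption

**Definition 1 (Gossip matrix).** The matrix $W$ is symmetric, nonnegative and doubly stochastic, and $\rho=\|W-\frac1m\mathbf 1\mathbf 1^\top\|\in(0,1)$. For the lower bounds we require that $\rho$ is an eigenvalue of $W$. This holds for positive semidefinite $W$, and for rings with weights $1/3$ and $m\ge4$. Define

$$\nu=\max\Big\{\frac1m\sum_k\|v_k\|^2:\ v_k\in\mathbb R^m,\ \|v_k\|\le1,\ \sum_lW_{kl}v_l=\rho v_k\Big\}.$$

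A single eigenvector shows that $\nu\ge1/m$. If $W$ is vertex-transitive, as for rings, tori and hypercubes, then $\nu=1$. Indeed, the projector onto the $\rho$-eigenspace has constant diagonal, and we may take its normalized rows.

Throughout, we write

$$\lambda=\rho^Q,\qquad \Gamma=\frac{\lambda}{1-\lambda},\qquad \tau=\eta T,\qquad D=\eta^2T\Gamma,\qquad L=\log(NT).$$

**Assumption 1 (Smoothness).** Each $\ell(\cdot;z)$ has a $1$-Lipschitz gradient.

**Assumption 2 (Bounded noise and heterogeneity).** $\|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')\|\le1$ for all $\theta$ and all $z,z'\in\mathcal Z$.

**Assumption 3 (Global convexity).** The function $\frac1m\sum_k\ell(\cdot;z_k)$ is convex whenever $z_k\in\mathcal Z_k$ for all $k$. Equivalently, every $R_S$ is convex. Moreover, $\|\theta^\star\|\le1$.

Let $\mathcal P$ be the class of problems, in any dimension, satisfying Assumptions 1–3. Gradients need not be bounded. The lower bounds also use the following regime, where $C_0$ is sufficiently large.

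**Assumption 4 (Multi-epoch training).** $bT\ge C_0nL$ and $T\ge C_0(1+\Gamma)(L/\nu)^3$.

In words, training lasts logarithmically many epochs and outlasts the mixing of the network.

### 4.2 Generalization Error and Excess Error of DSGD-MGS

**Theorem 1 (Upper bounds).** *Let $\tau\ge1$. For every problem in $\mathcal P$,*

$$|\epsilon_{\rm gen}|\le \frac{3\tau}{N}+4D^2 .$$

*If $bT\ge n(1+\log T)$, then*

$$\epsilon_{\rm exc}\le\frac1\tau+\frac{3\tau}N+2D^2 .$$

*If in addition $\tau\le\sqrt N$, then*

$$\epsilon_{\rm opt}\le\frac1{2\tau}+\frac\tau N+\frac{3D(2+D)(1+\log T)}{\tau}.$$

*Centralized mini-batch SGD satisfies the same bounds with $D=0$.*

The network term in the training error is divided by $\tau$, while the network term in the test error is not. Our main result shows that this difference is real.

**Theorem 2 (Overfitting caused by decentralization).** *Suppose Assumption 4 holds and $\tau\ge C_0L/\nu$. There is a problem in $\mathcal P$, of dimension at most $28N$, in which every $R_S$ is $\frac1{200\tau}$-strongly convex and the following holds. With probability at least $1-(NT)^{-3}$, every convex combination $\theta$ of the final local models satisfies*

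$$R_S(\theta)-\min R_S\le\frac1{200\tau},$$

$$\min\big\{R(\theta)-R_S(\theta),\ R(\theta)-R(\theta^\star)\big\}\ge c\min\{1,\nu D\}^2 .$$

**Theorem 3 (Matching lower bounds).** *Under the conditions of Theorem 2,*

$$\sup_{\mathcal P}\epsilon_{\rm gen}\ge c\Big(\frac\tau N+\min\{1,\nu D\}^2\Big),\qquad 
\sup_{\mathcal P}\epsilon_{\rm exc}\ge c\Big(\frac1\tau+\frac\tau N+\min\{1,\nu D\}^2\Big).$$

*Thus, for $\nu=1$ and $D\le1$, the first two bounds of Theorem 1 are tight up to absolute constants.*

**Remark 1 (Sources of the gap).** The gap needs both heterogeneity and local non-convexity. If every loss is convex, each local step is nonexpansive, and the argument of [4, 5] gives $|\epsilon_{\rm gen}|\le\tau/N$ for every $Q$. If the agents share one distribution, Assumption 3 forces every loss to be convex.

**Remark 2 (Relation to [1]).** The hard problem satisfies the smoothness, noise, heterogeneity and Polyak–Łojasiewicz assumptions of [1]. Its loss is unbounded, whereas their stability theorem assumes values in $[0,1]$. Theorem 2 also covers the average of the local models, so a final exact averaging step does not remove the gap.

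**Remark 3 (Pooled sampling).** The separation persists if the centralized method draws $mb$ points independently from the pooled sample. Convexity of $R_S$ bounds the mean-square expansion of one step by $1+\eta^2/(mb)$. Replacing one sample adds an expected displacement of at most $\eta/N$ per step. Hence, for $\tau\le\sqrt N$ and $bT\ge n$, the expected final displacement is at most $e^{1/2}\tau/N$, and $|\epsilon_{\rm gen}|\le\tau/N$ by (A.2).

A smaller step size reduces $D$ but slows training. The next theorem resolves this trade-off.

**Theorem 4 (Optimally tuned excess risk).** *Under Assumption 4,*

$$c\Big(\frac1{\sqrt N}+\frac1T+\Big(\frac{\nu\Gamma}T\Big)^{2/5}\Big)\le\inf_{\eta\le1/2}\ \sup_{\mathcal P}\ \epsilon_{\rm exc}\le C\Big(\frac1{\sqrt N}+\frac1T+\Big(\frac{\Gamma}T\Big)^{2/5}\Big).$$

The problem in Theorem 2 has rapidly varying curvature. Excluding this changes the shape of the transition but does not remove the gap. Let $\mathcal P_3\subset\mathcal P$ consist of the problems in which every $\ell(\cdot;z)$ has a $1$-Lipschitz Hessian.

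**Theorem 5 (Cutoff for Lipschitz Hessians).**

*(a) If $\tau\ge1$ and $\eta\Gamma\le1/2$, every problem in $\mathcal P_3$ satisfies*

$$|\epsilon_{\rm gen}|\le 2e^{3D}\,\frac{\tau+2D\sqrt m}{N}.$$

*(b) If $\nu=1$, Assumption 4 holds and $D\ge C_0L$, then some problem in $\mathcal P_3$ with an infinitely differentiable loss has $\epsilon_{\rm gen}\ge c$ and $\epsilon_{\rm exc}\ge c$.*

For $\tau\ge\max\{2,\sqrt m\}$, the error is therefore $O(\tau/N)$ when $D\le1$, and can be constant once $D\ge C_0L$. Each additional gossip step multiplies $D$ by at most $\rho$. The transition takes only $O(1+\log L/\log(1/\rho))$ steps.

## 5 Consequences for the Number of Gossip Steps

Fix $W$ and let $n\to\infty$. Unless stated otherwise, take $b=n$, $\eta=1/2$ and $T=\lceil\sqrt N\rceil$. Assumption 4 then holds for large $n$, and centralized training has excess risk $O(N^{-1/2})$. Put $Q_N=\log N/\log(1/\rho)$.

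**No fixed $Q$ closes the gap.** For fixed $Q$ we have $D\to\infty$. Theorems 1 and 3 give

$$\inf_{Q}\ \liminf_{n\to\infty}\ \sup_{\mathcal P}\epsilon_{\rm gen}\ge c>0,\qquad\text{whereas}\qquad\lim_{n\to\infty}\ \limsup_{Q\to\infty}\ \sup_{\mathcal P}\epsilon_{\rm gen}=0 .$$

This is a precise form of the gap proposed in [1]. It depends on the order of the limits.

**The benefit of MGS is exactly exponential.** Take instead $b=1$, $T=\lceil N^{3/2}\rceil$ and $\eta=T^{-1/2}$, so that $D=\Gamma$. The centralized excess risk is $O(N^{-1/4})$. The worst-case decentralized generalization error lies between $c\min\{1,\nu\Gamma\}^2$ and $4\Gamma^2+o(1)$. Once $\rho^Q\le1/2$, this is a floor of order $\rho^{2Q}$.

**Testing needs more gossip than training.** At $Q=\lceil Q_N/2\rceil$ we have $\rho/4\le D\le1$. Every problem in $\mathcal P$ then has $\epsilon_{\rm opt}=O(\log N/\sqrt N)$, yet some problem has $\epsilon_{\rm gen}\ge c\nu^2\rho^2$. By Theorem 4, even after tuning $\eta$, the worst-case excess risk is $O(N^{-1/2})$ if and only if

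$$Q\ge\tfrac34Q_N-O(1).$$

For Lipschitz Hessians on a vertex-transitive graph, Theorem 5 places the transition of $\epsilon_{\rm gen}$ at $Q_N/2+O(\log\log N)$.

**MGS saves communication.** Now let $T$ and $\eta$ be free, with $b=n$. By Theorem 4, plain decentralized gradient descent ($Q=1$) needs $\Theta(N^{5/4})$ gossip rounds to guarantee excess risk $O(N^{-1/2})$. With $Q=\lceil\frac34Q_N\rceil$, a total of $O(\sqrt N\log N)$ rounds suffices.

## 6 Conclusion

Finite gossip can cause overfitting on problems where centralized SGD generalizes. For globally convex risks, the worst-case cost is the square of the drift $\eta^2T\rho^Q/(1-\rho^Q)$. This quantity explains the exponential benefit of MGS and determines how many gossip steps are needed.

**Limitation.** The lower bounds concern constant step sizes and multi-epoch training. The hard problems are constructed examples that depend on the hyperparameters, and we report no experiments. On general graphs, the network terms in our upper and lower bounds differ by a factor of order $\nu^{-2}\le m^2$. Theorem 5(b) requires $\nu=1$ and uses exponential dimension. Gradient tracking is not covered.

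# Appendix

Write $P=W^Q$, $\bar\theta^t=\frac1m\sum_k\theta_k^t$ and $H=R-R_S$. By Assumptions 1 and 2, $H$ is $1$-Lipschitz and $2$-smooth.

## A Proof of the Upper Bounds

### A.1 Consensus error

Couple the decentralized and centralized runs through the same batches. Each $F^t$ is convex and $1$-smooth, so $\Phi_t=I-\eta\nabla F^t$ is nonexpansive [3].

Let $q_t^2=\frac1m\sum_k\|\theta_k^t-\bar\theta^t\|^2$. By Assumption 2, the local step of agent $k$ differs from $\Phi_t(\theta_k^t)$ by at most $\eta$. Gossip contracts deviations from the mean by $\lambda$. Hence $q_{t+1}\le\lambda(q_t+\eta)$, and $q_t\le\eta\Gamma$ for all $t$.

Smoothness gives $\bar\theta^{t+1}=\Phi_t(\bar\theta^t)-\eta e^t$ with $\|e^t\|\le q_t$. Therefore, for $t\le T$ and $\tau\ge1$,

$$\|\bar\theta^t-w^t\|\le D,\qquad\frac1m\sum_k\|\theta_k^T-w^T\|^2\le D^2+\eta^2\Gamma^2\le2D^2.\tag{A.1}$$

### A.2 Generalization error

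Let $\theta$ be the output of an algorithm. Let $\theta^{(ij)}$ be its output after $Z_{ij}$ is replaced by an independent copy $Z'_{ij}$. The function $\ell(\cdot;Z'_{ij})-\ell(\cdot;Z_{ij})$ is $1$-Lipschitz, and exchanging the two samples changes its sign. Thus

$$|\mathbb EH(\theta)|\le\frac1{2N}\sum_{i,j}\mathbb E\|\theta-\theta^{(ij)}\|.\tag{A.2}$$

In centralized SGD, the replaced sample enters a given step with probability $b/n$. It then changes the gradient by at most $1/(mb)$. Nonexpansiveness bounds the expected final displacement by $\tau/N$, so $|\mathbb EH(w^T)|\le\tau/(2N)$.

Next we use the second-moment argument of [18]. Write $\nabla H=\frac1N\sum_{i,j}\zeta_{ij}$, where

$$\zeta_{ij}(\theta)=\mathbb E_{Z\sim\mathcal D_j}\nabla\ell(\theta;Z)-\nabla\ell(\theta;Z_{ij}).$$

Each $\zeta_{ij}$ has norm at most $1$ and is $2$-Lipschitz, so the inner product of two of them is $4$-Lipschitz. For two distinct samples, this inner product has mean zero at the output obtained by resampling both. That output is within expected distance $2\tau/N$ of $w^T$. Consequently,

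$$\mathbb E\|\nabla H(w^T)\|^2\le(1+8\tau)/N\le9\tau/N.$$

Smoothness of $H$ gives

$$|H(\theta)-H(w^T)|\le\tfrac14\|\nabla H(w^T)\|^2+2\|\theta-w^T\|^2 .$$

Averaging over the local models and using (A.1) proves the first bound of Theorem 1.

### A.3 Optimization error and excess error

Write

$$\bar\theta^{t+1}=\bar\theta^t-\eta\big(\nabla R_S(\bar\theta^t)+\xi^t+e^t\big).$$

Conditionally on $S$ and the past, $\xi^t$ is centered and has second moment at most $\sigma^2=1/(mb)$. Let $p$ be determined by $S$ and the past. Smoothness and convexity give

$$R_S(\bar\theta^{t+1})-R_S(p)\le\langle\nabla R_S(\bar\theta^t),\bar\theta^{t+1}-p\rangle+\tfrac12\|\bar\theta^{t+1}-\bar\theta^t\|^2 .$$

Substitute the update, and apply Young's inequality to $\langle\xi^t,\bar\theta^{t+1}-\bar\theta^t\rangle$. Since $\eta\le1/2$,

$$\mathbb E[R_S(\bar\theta^{t+1})-R_S(p)]\le\frac{\mathbb E\|\bar\theta^t-p\|^2-\mathbb E\|\bar\theta^{t+1}-p\|^2}{2\eta}+\eta\sigma^2+\eta\Gamma\,\mathbb E\|\bar\theta^{t+1}-p\|.\tag{A.3}$$

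To bound the last term, put $G=\|\nabla R_S(\theta^\star)\|$ and $d_t^2=\mathbb E[\|w^t-\theta^\star\|^2\mid S]$. Nonexpansiveness of $I-\eta\nabla R_S$ gives

$$d_{t+1}^2\le(d_t+\eta G)^2+\eta^2\sigma^2,\qquad\text{so}\qquad d_t\le t\eta G+\sqrt{1+t\eta^2\sigma^2}.$$

Also $\mathbb EG\le N^{-1/2}$. If $\tau\le\sqrt N$ and $bT\ge n$, then (A.1) yields $\mathbb E\|\bar\theta^t-\theta^\star\|\le3+D$. When $p$ is $\theta^\star$ or an earlier average iterate, the last two terms of (A.3) therefore sum to at most

$$E_0=\eta\sigma^2+2(3+D)\eta\Gamma.$$

For centralized SGD we may take $E_0=\eta\sigma^2$, with no restriction on $\tau$.

We pass to the last iterate as in [19]. Let $A_j$ be the average of $\mathbb ER_S(\bar\theta^t)$ over $T-j<t\le T$. Summing (A.3) with $p=\bar\theta^{T-j}$ gives $A_j\le\mathbb ER_S(\bar\theta^{T-j})+E_0$. Hence $A_j\le A_{j+1}+E_0/(j+1)$. Summing with $p=\theta^\star$ gives $A_T\le\mathbb ER_S(\theta^\star)+1/(2\tau)+E_0$. Thus

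$$\mathbb E[R_S(\bar\theta^T)-R_S(\theta^\star)]\le\frac1{2\tau}+E_0(1+\log T).$$

The condition on $bT$ implies $\eta\sigma^2(1+\log T)\le\tau/N$. Passing from $\bar\theta^T$ to the local models adds at most $q_T^2/2\le D\eta\Gamma/2$. Since $\eta\Gamma=D/\tau$, the bound on $\epsilon_{\rm opt}$ follows.

In particular, the centralized excess risk is at most $1/(2\tau)+3\tau/(2N)$. Smoothness and $\|\nabla R\|^2\le2(R-R(\theta^\star))$ give

$$R(\theta)-R(\theta^\star)\le2\big(R(w^T)-R(\theta^\star)\big)+\|\theta-w^T\|^2.$$

Together with (A.1), this completes the proof of Theorem 1. ∎

## B Proof of the Lower Bounds

We first define a scalar trajectory. We then build a loss that makes DSGD-MGS follow it exactly.

### B.1 The scalar trajectory

Fix an absolute constant $\alpha_0\le1/4$, specified in B.2. The constant $C_0$ is chosen afterwards. Set

$$\mu=\frac1{100\tau},\qquad\kappa=1-\eta\mu,\qquad t_0=\lceil T/4\rceil,$$

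$$\alpha=\frac{\alpha_0}{\max\{1,\sqrt{\nu D}\}},\qquad r=\alpha\eta\Gamma,\qquad\omega=2r,$$

$$M=\alpha\nu r\tau=\alpha_0^2\min\{1,\nu D\},\qquad \Lambda=\frac Mr=\alpha_0\min\Big\{\nu\tau,\sqrt{\nu T/\Gamma}\Big\}.$$

We have $\kappa^T\ge0.99$ and $M\le1/16$. For large $C_0$, the hypotheses ensure that $T$ exceeds any required absolute constant, and that

$$\Lambda\ge1000L,\qquad\lambda^{T/8}\le e^{-T/(8(1+\Gamma))}\le\frac1{2m}.\tag{B.1}$$

Put $a_*=\omega(NT)^{-7}$, so that $a_*\le M/T$. Define $r_0=0$, $a_t=0$ for $t\le t_0$, and $a_{t_0+1}=a_*$. With $g_t=\sqrt{\omega^2+a_t^2}$, let

$$r_{t+1}=\lambda\big(\kappa r_t+\eta\alpha(1+g_t)\big)\quad(t\ge0),\qquad a_{t+1}=\kappa a_t+\eta\alpha\nu r_t\frac{a_t}{g_t}\quad(t>t_0).\tag{B.2}$$

**Lemma 1.** *For $t\le T$ we have $0\le r_t\le\omega$. The sequence $a_t$ is nondecreasing, and $M/20\le a_T\le2M$. There is a function $V$ on $[0,\infty)$ with $V(0)=V'(0)=0$ and a $4$-Lipschitz derivative such that $V'(a_t)=r_ta_t/g_t$ for all $t\le T$.*

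*Proof.* Note that $\lambda(r+\eta\alpha)=r$. Induction on $t$ gives

$$0\le r_t\le2r,\qquad a_{t+1}-a_t\le2M/T,\qquad 0\le a_t\le2M,\qquad g_t\le3M\le1.$$

For $t\ge t_0$, unrolling (B.2) gives $r_t\ge0.99\,r(1-\lambda^t)\ge r/2$. Also $\mu g_t\le0.03\,\alpha\nu r$. Thus, for $t>t_0$,

$$a_{t+1}-a_t=\frac{\eta a_t}{g_t}(\alpha\nu r_t-\mu g_t)\ge\frac M{3T}\,\frac{a_t}{g_t}.\tag{B.3}$$

While $a_t\le\omega$, we have $g_t\le3r$, so $a_t$ grows by a factor of at least $1+\Lambda/(9T)$ per step. Since $\Lambda\le T$, growth over $\lceil T/4\rceil$ such steps would be at least $e^{\Lambda/72}>(NT)^7$. Hence $a_t$ reaches $\omega$ by time $3T/4$. From then on, (B.3) gives increments of at least $M/(5T)$. This proves $a_T\ge M/20$.

Let $V'$ interpolate the required values linearly, and be constant beyond $a_T$. Its first slope is $r_{t_0+1}/g_{t_0+1}\le1$.

For the other slopes, subtract consecutive equations for $r_t$. Using $r_1\le2(1-\lambda)r$ and $|g_t-g_{t-1}|\le2M/T$, we obtain for $t\ge t_0$

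$$|r_{t+1}-r_t|\le2r(1-\lambda)\lambda^t+\frac{2rM}T\le\frac{10r}T\le\frac MT.$$

Here we used $(1-\lambda)\lambda^t\le1/t\le4/T$. The map $a\mapsto a/\sqrt{\omega^2+a^2}$ is $1/\omega$-Lipschitz, and $r_{t+1}\le\omega$. Therefore, by (B.3),

$$|V'(a_{t+1})-V'(a_t)|\le(a_{t+1}-a_t)+\frac MT\frac{a_t}{g_t}\le4(a_{t+1}-a_t).\qquad∎$$

### B.2 The learning problem

Let $\mathcal D_k$ be uniform on $\mathcal Z_k=\{k\}\times[2n]$. For each $A\subseteq\mathcal Z$, choose a unit vector $c_A\in\mathbb R^{24N}$ such that $\langle c_A,c_{A'}\rangle\le1/2$ for $A\ne A'$. Normalized random sign vectors work, because $2^{4N}e^{-3N}<1$.

Let $(v_k)$ attain $\nu$ in Definition 1. Then $\sum_lP_{kl}v_l=\lambda v_k$ and $\sum_kv_k=0$.

The model is

$$\theta=(x,s,u,y)\in\mathbb R^{\mathcal Z}\times\mathbb R\times\mathbb R^{24N}\times\mathbb R^m.$$

The block $x$ records the sample, $s$ is a clock, $u$ overfits, and $y$ carries the disagreement. For $z\in\mathcal Z_k$, with $e_z$ the corresponding basis vector, define

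$$\ell(\theta;z)=1+\frac\mu2\Big(\|x-\tfrac12e_z\|^2+(s-\tfrac12)^2+\|u\|^2+\|y\|^2\Big)+\Psi(x,s,u)+\varphi_z(u)+h_k(u,y).$$

We now specify the last three terms.

**The seed $\Psi$.** Put $\delta=1/(500NT)$, $s_t=(1-\kappa^t)/2$ and $\gamma=a_*/\eta$. For $t\le T$, the values $s_t$ lie in $[0,1/200]$ and are at least $\delta$ apart. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Define

$$\pi_A(x)=\prod_{z\in A}\chi(x_z/\delta)\prod_{z\notin A}\big(1-\chi(x_z/\delta)\big),$$

$$\Psi=-\gamma\,\chi\Big(1-\frac{|s-s_{t_0}|}\delta\Big)\sum_{A\subseteq\mathcal Z}\pi_A(x)\sin\langle c_A,u\rangle .$$

This function is smooth. The sum is multilinear in the numbers $\chi(x_z/\delta)\in[0,1]$, and equals a single sine at each vertex of their cube. Thus every derivative of $\Psi$ of order at most three, taken along coordinates of $(x,s)$ and unit directions of $u$, is $O(\gamma\delta^{-3})$. The corresponding operator norms are

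$$O\big(\gamma(N/\delta)^3\big)=O\big(1/(\tau T^3)\big).$$

For large $C_0$, these norms and $|\Psi|$ are at most $\mu/2$.

**The test term $\varphi_z$.** Let $K_z=\operatorname{conv}\big(\{0\}\cup\{a_Tc_A:A\ni z\}\big)$ and

$$\varphi_z(u)=\tfrac14\operatorname{Hub}\big(\operatorname{dist}(u,K_z)\big).$$

Here $\operatorname{Hub}(d)=d^2/2$ for $d\le1$, and $\operatorname{Hub}(d)=d-1/2$ otherwise. The function $4\varphi_z$ is the Moreau envelope of the distance to a convex set. So $\varphi_z$ is convex, $\frac14$-Lipschitz and $\frac14$-smooth, and it vanishes with its gradient on $K_z$.

**The cancelling terms $h_k$.** Fix a smooth radial cutoff $\Xi$ that equals $1$ on the ball of radius $2$ and $0$ outside the ball of radius $3$. Put

$$g(u,y)=\sqrt{\omega^2+\|u\|^2+(\|y\|-\omega)_+^2},$$

$$h_k(u,y)=\alpha\,\Xi(u,y)\Big[-\langle v_k,y\rangle\big(1+g(u,y)\big)+(\|v_k\|^2-\nu)V(\|u\|)\Big].$$

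Then $\sum_kh_k\equiv0$. The term containing $V$ will equalize the force across agents. It vanishes when $\nu=1$.

We check that the smoothness of $h_k$ does not deteriorate as $\omega\to0$. Write $g^2=\omega^2+2\psi$, where $\psi$ is half the squared distance to the convex set $\{u=0,\ \|y\|\le\omega\}$. Then $\|\nabla g\|\le1$, and almost everywhere

$$\nabla^2g=\frac{\nabla^2\psi-\nabla g\nabla g^\top}{g},\qquad 0\preceq\nabla^2\psi\preceq I.$$

Hence $\|\nabla^2g\|\le1/g$. Since $\|y\|\le\sqrt2\,g$, the product $\langle v_k,y\rangle g$ is $(2+\sqrt2)$-smooth. By Lemma 1, $V(\|u\|)$ is $4$-smooth. On the ball of radius $3$, the bracket and its gradient are bounded by absolute constants. We can therefore fix an absolute $\alpha_0$ such that $|h_k|$, $\|\nabla h_k\|$ and the Lipschitz constant of $\nabla h_k$ are all at most $1/8$.

**Membership in $\mathcal P$.** The loss is nonnegative. Its smoothness constant is at most $3\mu/2+1/4+1/8\le1$. Two sample gradients differ by at most $\mu+1/2+1/4\le1$. The $h_k$ cancel in every network average, which is therefore $\mu/2$-strongly convex.

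Let $p_z=1/(2N)$ and $\hat p_z$ be the population and empirical frequencies of $z$. The seed vanishes near $s=1/2$, and $\nabla\varphi_z(0)=0$. Hence the minimizers of $R$ and $R_S$ are

$$\theta^\star=(p/2,\,1/2,\,0,\,0),\qquad\hat\theta=(\hat p/2,\,1/2,\,0,\,0).$$

In particular $\|\theta^\star\|\le1$.

### B.3 Proof of Theorem 2

Let $A$ be the set of values occurring in $S$. Let $\mathcal E$ be the event that every sample index is drawn at some time $t<T/8$. Then

$$\mathbb P(\mathcal E^c)\le Ne^{-bT/(8n)}\le(NT)^{-3}.$$

**Lemma 2.** *On $\mathcal E$, for all $k$ and all $t\le T$,*

$$s_k^t=s_t,\qquad u_k^t=a_tc_A,\qquad y_k^t=r_tv_k.$$

*Moreover, $x_k^t$ is nonnegative, is supported on $A$, and satisfies $\|x_k^t\|_1\le1/200$.*

*Proof.* We argue by induction on $t$, including the claim that only the quadratic term contributes to the $x$- and $s$-gradients. That claim gives the formula for $s_k^t$. For $z\in\mathcal Z_j$ it also gives

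$$x_k^t(z)=\frac{\eta\mu}{2b}\sum_{t'<t}\kappa^{t-1-t'}(P^{t-t'})_{kj}\,n_{t'}(z),$$

where $n_{t'}(z)$ counts the occurrences of $z$ in the batch of agent $j$ at time $t'$. The assertions about $x_k^t$ follow.

For $t\ne t_0$, the seed vanishes near the iterate, because $|s_t-s_{t_0}|\ge\delta$. Now let $t=t_0$. By (B.1), all entries of $P^i$ are at least $1/(2m)$ when $i\ge T/8$. On $\mathcal E$ we therefore have

$$x_k^{t_0}(z)\ge\frac{0.99}{400\,Tbm}\ge\delta\qquad(z\in A).$$

Near this iterate, $\Psi=-\gamma\sin\langle c_A,u\rangle$. Its gradient lies in the $u$ block, where it equals $-\gamma c_A$.

Every training value $z$ belongs to $A$, so $a_tc_A\in K_z$ and $\nabla\varphi_z=0$.

The cutoff $\Xi$ equals $1$ near the iterate, and $\|y_k^t\|\le\omega$. Hence $g=g_t$ and $\nabla_yg=0$ there. It follows that

$$\nabla_yh_k=-\alpha(1+g_t)v_k,$$

$$\nabla_uh_k=\alpha\Big[-\|v_k\|^2r_t\frac{a_t}{g_t}+(\|v_k\|^2-\nu)V'(a_t)\Big]c_A=-\alpha\nu r_t\frac{a_t}{g_t}\,c_A.$$

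The $u$-update is the same at all agents, so gossip preserves it. The $y$-update is a common multiple of $v_k$, so gossip multiplies it by $\lambda$. The result is exactly (B.2), with $a_{t_0+1}=\eta\gamma=a_*$. ∎

Let $\theta$ be a convex combination of the final local models. On $\mathcal E$, it has $u=a_Tc_A$ and $\Psi(\theta)=0$. For every training value, $\varphi_z(u)=0$. Thus

$$R_S(\theta)-\min R_S=\frac\mu2\|\theta-\hat\theta\|^2\le\frac\mu2=\frac1{200\tau}.$$

For $z\notin A$, the set $K_z$ lies in the half-space $\langle\cdot,c_A\rangle\le a_T/2$. Hence $\varphi_z(u)\ge a_T^2/32$. At least half of all $z$ lie outside $A$, so $\sum_zp_z\varphi_z(u)\ge a_T^2/64$. Finally,

$$R(\theta)-R(\theta^\star)=\frac\mu2\|\theta-\theta^\star\|^2+\sum_zp_z\varphi_z(u),$$

$$R(\theta)-R_S(\theta)=\frac\mu2\sum_{z\in A}(\hat p_z-p_z)x_z+\sum_zp_z\varphi_z(u).$$

The first term in each line is nonnegative, since $\hat p_z\ge1/N>p_z$ on $A$. Both quantities are at least $a_T^2/64\ge M^2/25600$. ∎

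### B.4 Proof of Theorem 3

In the problem above, each gradient is $\mu\theta$ plus a vector of norm at most $1$. So $\|\theta_k^T\|\le\tau$ always. Also $H(0)=0$ and $H$ is $1$-Lipschitz. The event $\mathcal E^c$ therefore lowers $\epsilon_{\rm gen}$ by at most $\tau(NT)^{-3}$. We obtain

$$\epsilon_{\rm gen}\ge cM^2-N^{-3},\qquad\epsilon_{\rm exc}\ge cM^2.\tag{B.4}$$

Two standard one-dimensional problems supply the remaining terms.

For $\tau\ge1$, take uniform $z\in\{-1,1\}$ at every agent and $\ell(\theta;z)=(\theta-\tau z/2)^2/(2\tau)$. Let $\bar z$ be the mean of the whole sample. Linearity gives

$$\mathbb E[\bar\theta^T\mid S]=\frac\tau2\big(1-(1-1/T)^T\big)\bar z.$$

Here $H(\theta)=\bar z\theta/2$ and $R(\theta)-R(\theta^\star)=\theta^2/(2\tau)$. Using $\mathbb E\bar z^2=1/N$ and Jensen's inequality,

$$\epsilon_{\rm gen}\ge\frac\tau{8N},\qquad\epsilon_{\rm exc}\ge\frac\tau{32N}.\tag{B.5}$$

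For any $\tau$, take $\ell(\theta;z)=\frac{\mu'}2(\theta-1)^2$ with $\mu'=\min\{1,1/(2\tau)\}$. Then

$$\epsilon_{\rm exc}=\frac{\mu'}2(1-\eta\mu')^{2T}\ge\frac1{16}\min\Big\{1,\frac1\tau\Big\}.\tag{B.6}$$

Take the largest of (B.4)–(B.6). If $cM^2<2N^{-3}$, then (B.5) already dominates $M^2$ up to a constant. This proves Theorem 3. ∎

### B.5 Proof of Theorem 4

For the upper bound, choose

$$\tau=\min\{\sqrt N,\ T/2,\ (T/\Gamma)^{2/5}\}\ge1.$$

Then $\tau/N\le1/\tau$ and $D^2=\tau^4\Gamma^2/T^2\le1/\tau$. Theorem 1 gives $\epsilon_{\rm exc}\le6/\tau$.

For the lower bound, fix any $\eta\le1/2$. Bounds (B.5) and (B.6) give the terms $N^{-1/2}$ and $1/T$. For the last term there are two cases.

If $\tau<C_0L/\nu$, then (B.6) is at least $c\nu/L$. By Assumption 4, this is at least $c(\nu\Gamma/T)^{2/5}$.

Otherwise Theorem 3 applies, and

$$\frac1\tau+\min\Big\{1,\frac{\nu\Gamma\tau^2}T\Big\}^2\ge\Big(\frac{\nu\Gamma}T\Big)^{2/5}.$$

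Indeed, the first term suffices when $\tau\le(T/(\nu\Gamma))^{2/5}$, and the second suffices otherwise. ∎

## C Proof of the Cutoff

### C.1 Proof of Theorem 5(a)

Couple two runs whose samples differ in one point at agent $j$. Write $\Delta_k=\theta_k-\theta'_k$ and $\bar\Delta=\frac1m\sum_k\Delta_k$. Let $I_t$ indicate that the changed point is in the batch at time $t$, so $\mathbb EI_t=b/n$.

The difference of the local gradients is $G_k\Delta_k+\zeta_k$, where

$$G_k=\int_0^1\nabla^2f_k^t(\theta'_k+s\Delta_k)\,ds,\qquad\|G_k\|\le1,\qquad\|\zeta_k\|\le\frac{I_t}b\,\mathbf 1_{k=j}.$$

Compare $G_k$ with the same integral along the segment from $\bar\theta'$ to $\bar\theta$. The latter integrals have a positive semidefinite average, because $F^t$ is convex. The Lipschitz Hessian and the bound $q_t\le\eta\Gamma$ for both runs give

$$-\eta\Gamma I\preceq\frac1m\sum_kG_k\preceq I .$$

Put $X_t=\|\bar\Delta\|$ and $Y_t^2=\frac1m\sum_k\|\Delta_k-\bar\Delta\|^2$. Then

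$$X_{t+1}\le(1+\eta^2\Gamma)X_t+\eta Y_t+\frac{\eta I_t}{mb},$$

$$Y_{t+1}\le\lambda\Big((1+\eta)Y_t+\eta X_t+\frac{\eta I_t}{b\sqrt m}\Big).$$

Let $\varpi=2\eta/(1-\lambda)$. Since $\eta\Gamma\le1/2$, we have $\eta+\varpi\lambda(1+\eta)\le\varpi$. Consequently,

$$X_{t+1}+\varpi Y_{t+1}\le(1+3\eta^2\Gamma)(X_t+\varpi Y_t)+\frac{\eta I_t}{mb}\big(1+2\eta\Gamma\sqrt m\big).$$

For $t\le T$ this yields $\mathbb EX_t\le U$, where $U=e^{3D}(\tau+2D\sqrt m)/N$.

Since $1-\lambda(1+\eta)\ge(1-\lambda)/2$, the recursion for $Y_t$ gives

$$\mathbb EY_t\le2\eta\Gamma\big(U+\sqrt m/N\big)\le2U.$$

Thus $\frac1m\sum_k\mathbb E\|\Delta_k\|\le3U$, and (A.2) proves the claim. ∎

### C.2 Proof of Theorem 5(b)

Here $\|v_k\|=1$ for all $k$, and $\tau^2=DT/\Gamma\ge1$. Keep the quadratic term and the seed of Appendix B, now with $a_*=(NT)^{-7}$. Take the $c_A$ to be orthonormal. The bounds on $\Psi$ still hold, since they did not use the dimension of $u$.

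Replace the other two terms by

$$\varphi_z(u)=\alpha_0\Big(\sqrt{1+\textstyle\sum_{A\not\ni z}\langle c_A,u\rangle^2}-1\Big),\qquad h_k(u,y)=-\alpha\,\Xi(y)\,\langle v_k,y\rangle\big(2-e^{-\|u\|^2}\big),$$

where $\alpha=\alpha_0/\max\{1,\eta\Gamma\}$. Both terms are infinitely differentiable, $\varphi_z$ is convex, and $\sum_kh_k=0$. For a small absolute $\alpha_0$, their derivatives of orders one to three have norm at most $1/8$, as does $h_k$ itself. The checks in B.2 show that the problem belongs to $\mathcal P_3$.

Put $r=\alpha\eta\Gamma\le1/4$. On $\mathcal E$, the induction of Lemma 2 again gives $u_k^t=a_tc_A$ and $y_k^t=r_tv_k$, now with

$$r_{t+1}=\lambda\big(\kappa r_t+\eta\alpha(2-e^{-a_t^2})\big),\qquad a_{t+1}=\kappa a_t+2\eta\alpha r_ta_te^{-a_t^2}\quad(t>t_0).$$

As before, $0\le r_t\le2r$ for all $t$, and $r_t\ge r/2$ for $t\ge t_0$. Set

$$\Lambda'=\alpha r\tau=\alpha_0^2\min\{D,\ T/\Gamma\}.$$

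For large $C_0$ we have $200L\le\Lambda'\le T$. While $a_t\le1$,

$$a_{t+1}\ge\Big(1-\frac1{100T}+\frac{\Lambda'}{eT}\Big)a_t\ge\Big(1+\frac{\Lambda'}{4T}\Big)a_t.$$

Growth over $T/2$ such steps would be at least $e^{\Lambda'/16}>(NT)^7$. So $a_t$ exceeds $1$ before time $T$. Since $a_{t+1}\ge\kappa a_t$ always, $a_T\ge0.99$.

At the final iterate, $\varphi_z=0$ for $z\in A$, and $\varphi_z\ge0.4\alpha_0$ for $z\notin A$. The identities in B.3 show that the generalization gap and the excess risk are both at least $0.2\alpha_0$ on $\mathcal E$. As in B.4, the complement lowers $\epsilon_{\rm gen}$ by at most $\tau(NT)^{-3}\le T^{-2}$. For large $C_0$, both expectations are at least $\alpha_0/10$. ∎
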